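# A short proof of the Krylov–Bellman boosting bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krylov–Bellman boosting (KBB) evaluates a policy by repeatedly adding an estimated Bellman residual to its features and refitting by least-squares temporal differences (LSTD). Xia and Wainwright proved that, for reversible chains, each round contracts the error at a rate set by certain restricted spectral values, up to terms caused by inexact regression and inexact LSTD. We prove their theorem in a few lines, using the fact that the new LSTD residual is orthogonal both to the step taken and to the feature added. The argument needs no comparison algorithm, stepsize or bias–variance decomposition. It improves all three coefficients of the bound and removes one hypothesis. In a separate argument, we prove the accompanying regression bound without exponential concentration inequalities.

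## 1 Introduction

Evaluating a fixed policy is a basic task in reinforcement learning, and it amounts to solving a linear operator equation. When the state space is large or continuous, a standard approach is to solve this equation approximately, in the span of finitely many features, by the LSTD method [3]. The result can only be as good as the features. Parr et al. [13] studied features generated from successive Bellman residuals, and Petrik [14] brought Krylov subspaces to bear on the problem.

Xia and Wainwright [15] developed a sample-based method of this kind for general state spaces, called *Krylov–Bellman boosting*. Their main theorem bounds the progress made in one round when both the residual and the LSTD solution are computed inexactly.

Their proof, the only one we know of, compares the algorithm with a noisy gradient step started from the previous population LSTD solution. It separates the noise into bias and variance, bounds the cross terms, and chooses a stepsize. A second perturbation argument then passes to the actual iterate. Each stage has a Young parameter to be tuned. We show that this comparison can be dispensed with.

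### 1.1 Our contributions

Our main contribution is a direct proof of the general KBB bound, stated here as Theorem 1. It uses the Pythagorean theorem and the Cauchy–Schwarz inequality, and is deterministic until its last line. The previous population LSTD solution never appears. For this reason we do not need the assumption in [15] that its residual is close to that of the computed iterate.

The orthogonality relations we use are classical, and underlie the conjugate gradient method [8]. The closest argument known to us is that of de Klerk, Glineur and Taylor [5]. They analyze exact line search through the same two relations, and also treat noisy search directions. Drori and Taylor [7] extend the approach to growing subspaces. The bounds in [5] involve global curvature constants and relative gradient errors, and their multipliers were found by semidefinite programming. Here the errors are additive and measured in the energy norm, and the spectral values are restricted. Our observation is that both the contraction and the noise term can be controlled through the *new* residual, to which the restricted values apply. Combining the Pythagorean identity with a lower bound on the step is also standard for adaptive Galerkin methods [4, 6].

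For completeness, we also reprove the regression bound of [15], stated as Theorem 2, and so recover their end-to-end guarantee. This part is independent of Theorem 1 and combines known tools. It follows the offset method of Liang, Rakhlin and Sridharan [11]; see also Kanade, Rebeschini and Vaškevičius [9, Lemma 3.5] for a comparison of offset and local complexities. One variance calculation replaces the tail bounds and the random critical radius used in [15].

### 1.2 A preview

The idea is clearest when all computations are exact. In the notation introduced below, let $e=V_{t+1}-V^*$ be the new error and $d=V_t-V_{t+1}$ the step. The new residual $Qe$ is orthogonal to the old residual $Q(e+d)$, so it is no longer than their difference $Qd$. It is also orthogonal to $d$. Therefore

$$
\lambda_t\|e\|_Q^2\le\|Qe\|_\mu^2\le\|Qd\|_\mu^2\le 2\|d\|_Q^2
=2\big(\|V_t-V^*\|_Q^2-\|e\|_Q^2\big).
$$

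Solving for $\|e\|_Q^2$ gives a contraction. The general proof carries one more term through this calculation.

### 1.3 Paper organization and notation

Section 2 collects the facts we need about Markov reward processes and LSTD. Section 3 describes the algorithm and states the guarantees, and Section 4 proves them. Section 5 contains closing remarks.

**Notation.** We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The symbol $\perp$ always refers to this inner product. Given states $x_1,\dots,x_n$ and $\xi\in\mathbb R^n$, we set $\langle \xi,g\rangle_n=\frac1n\sum_i\xi_i g(x_i)$ and $\|g\|_n^2=\frac1n\sum_i g^2(x_i)$. In such expressions a function is identified with its vector of sample values.

## 2 Background

### 2.1 Markov reward processes

Fix a Markov chain that is reversible with respect to a probability measure $\mu$, a bounded reward function $r$, and a discount factor $\gamma\in[0,1)$. Let $(Pf)(x)=\mathbb E[f(X_1)\mid X_0=x]$. Jensen's inequality and stationarity give $\|Pf\|_\mu\le\|f\|_\mu$. Hence $Q=I-\gamma P$ has the bounded inverse $\sum_{k\ge0}\gamma^kP^k$. The *value function* is $V^*=Q^{-1}r$, and the *Bellman residual* of a function $V$ is

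$$
\mathcal B(V)=V-r-\gamma PV=Q(V-V^*).
$$

Reversibility makes $Q$ self-adjoint, and $(1-\gamma)\|f\|_\mu^2\le\langle f,Qf\rangle_\mu\le2\|f\|_\mu^2$. Thus $\langle f,g\rangle_Q=\langle f,Qg\rangle_\mu$ is an inner product. Its norm satisfies

$$
(1-\gamma)\|f\|_Q^2\le\|Qf\|_\mu^2\le2\|f\|_Q^2. \tag{1}
$$

The lower bound follows from $\|f\|_Q^2\le\|f\|_\mu\|Qf\|_\mu$ and $(1-\gamma)\|f\|_\mu\le\|Qf\|_\mu$. The upper bound holds because $2\|f\|_Q^2-\|Qf\|_\mu^2=\|f\|_\mu^2-\|\gamma Pf\|_\mu^2\ge0$.

### 2.2 Linear function approximation and LSTD

For a finite-dimensional subspace $S\subset L^2(\mu)$, the *population LSTD solution* is defined by

$$
V^{\rm LSTD}\in S\qquad\text{and}\qquad Q(V^{\rm LSTD}-V^*)\perp S. \tag{2}
$$

In a basis of $S$ this is a positive definite linear system, so it has exactly one solution.

## 3 Krylov–Bellman boosting and its guarantees

We first recall the algorithm and state the general bound. We then specialize to residuals fitted by least squares.

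### 3.1 Krylov–Bellman boosting

The algorithm starts from $V_0=0$ and $S_0=\{0\}$. For $t=0,1,\dots$, it performs two steps.

1. Compute an estimate $\phi_{t+1}$ of $\mathcal B(V_t)$, and set $S_{t+1}=S_t+\operatorname{span}\{\phi_{t+1}\}$.
2. Compute an estimate $V_{t+1}\in S_{t+1}$ of the population LSTD solution $V^{\rm LSTD}_{t+1}$ over $S_{t+1}$.

Any procedures may be used for the two steps, and they may share data.

### 3.2 Convergence guarantees

Let $\Delta_{t+1}=\phi_{t+1}-\mathcal B(V_t)$ be the error in the new feature. Write $\mathbb E_{t+1}$ for expectation over the round that produces $V_{t+1}$, given the earlier rounds. We assume that this round has accuracies $\delta_t$ and $\epsilon_t$, which may depend on the past, in the following sense:

$$
\mathbb E_{t+1}\|\Delta_{t+1}\|_Q^2\le\delta_t^2, \tag{RE}
$$

$$
\|V_{t+1}-V^*\|_Q^2\le\|V^{\rm LSTD}_{t+1}-V^*\|_Q^2+\epsilon_t^2. \tag{LE}
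$$

With $\mathcal C_t=\{z\perp S_t:\langle z,Q^{-1}z\rangle_\mu=1\}$, the *restricted spectral values* are

$$
\lambda_t=\inf_{z\in\mathcal C_t}\|z\|_\mu^2
\qquad\text{and}\qquad
\Lambda_t=\sup_{z\in\mathcal C_t}\|z\|_\mu^2 .
$$

If $S_t=L^2(\mu)$, we set both equal to $1$. Substituting $z=Qf/\|f\|_Q$ and using (1), we see that $1-\gamma\le\lambda_t\le\Lambda_t\le2$, and that

$$
\sqrt{\lambda_t}\,\|f\|_Q\le\|Qf\|_\mu\qquad\text{whenever }Qf\perp S_t. \tag{3}
$$

**Theorem 1 (General KBB bound).** *Under conditions (RE) and (LE), for every $t\ge0$,*

$$
\mathbb E_{t+1}\|V_{t+1}-V^*\|_Q^2
\le\Big(1-\frac{\lambda_t^2}{6\Lambda_t}\Big)\|V_t-V^*\|_Q^2
+\frac{\delta_t^2}{2\Lambda_t}+\epsilon_t^2. \tag{4}
$$

The proof is in Section 4.1.

Since $\lambda_t^2\le2\Lambda_t$, each term in (4) is at most the corresponding term of

$$
\Big(1-\frac{\lambda_t^2}{8\Lambda_t}\Big)\|V_t-V^*\|_Q^2
+\frac{10}{\Lambda_t}\,\delta_t^2+\frac{8\Lambda_t}{\lambda_t^2}\,\epsilon_t^2,
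$$

which is the bound of [15, Theorem 1]. That theorem also assumes $\|\mathcal B(V_t)-\mathcal B(V_t^{\rm LSTD})\|_Q\le\epsilon_t$, which we do not.

On two points of notation we follow the proof in [15] rather than its displayed definitions. First, $\delta_t$ and $\epsilon_t$ are attached to the round that produces $V_{t+1}$. Second, the extrema defining $\lambda_t$ and $\Lambda_t$ are taken over $\mathcal C_t$. The set $\mathcal C_t^\perp$ printed there is a misprint, as it would force $\lambda_t=0$.

**Some intuition.** After the population refit, the residual has no component along the new feature. If that feature is close to the old residual, then either the new residual is small or it differs substantially from the old one. In the second case the step was long, and the squared length of the step is exactly the decrease in squared error.

### 3.3 Regression bounds and consequences for KBB

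Fix a bounded function $V$. Draw $n$ independent transitions $(x_i,x_i')$ of the chain with $x_i\sim\mu$, and set

$$
y_i=V(x_i)-r(x_i)-\gamma V(x_i').
$$

Then $y_i=f^*(x_i)+w_i$, where $f^*=\mathcal B(V)$ and $w_i=\gamma\big(PV(x_i)-V(x_i')\big)$. The noise satisfies $\mathbb E[w_i\mid x_i]=0$ and $|w_i|\le2\|V\|_\infty$.

Let $\mathcal F\subset L^2(\mu)$ be a closed convex class of functions bounded in absolute value by $b$. Let $\hat f$ minimize $\|y-f\|_n^2$ over $\mathcal F$, let $\tilde f$ be the $L^2(\mu)$-projection of $f^*$ onto $\mathcal F$, and put $\mathcal G=\mathcal F-\tilde f$. We adopt the usual measurability convention that suprema can be computed over countable subclasses.

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of the data. Take any $\eta_n,\rho_n>0$ such that

$$
\mathbb E\sup_{g\in\mathcal G,\ \|g\|_\mu\le\eta_n}|\langle w,g\rangle_n|\le\frac{\eta_n^2}{2},
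\qquad
\mathbb E\sup_{g\in\mathcal G,\ \|g\|_\mu\le\rho_n}|\langle\sigma,g\rangle_n|\le\frac{\rho_n^2}{b}. \tag{5}
$$

The smallest such numbers are the *critical radii* of [15].

**Theorem 2 (Regression bound).** *There is a universal constant $c$ such that $\mathbb E\|\hat f-f^*\|_\mu^2\le c\,\mathcal E_n(V)$, where*

$$
\mathcal E_n(V)=\eta_n^2+\rho_n^2+\frac{b^2+\|V\|_\infty^2}{n}+\|\tilde f-f^*\|_\mu^2 .
$$

The proof is in Section 4.2. Because $\|\cdot\|_Q^2\le2\|\cdot\|_\mu^2$, least squares on fresh data satisfies (RE) with $\delta_t^2=2c\,\mathcal E_n(V_t)$. Theorem 1 then gives the following.

**Corollary 1 (End-to-end guarantee).** *If $\phi_{t+1}$ is fitted in this way from $n$ fresh transitions and (LE) holds, then*

$$
\mathbb E_{t+1}\|V_{t+1}-V^*\|_Q^2
\le\Big(1-\frac{\lambda_t^2}{6\Lambda_t}\Big)\|V_t-V^*\|_Q^2
+\frac{c}{\Lambda_t}\,\mathcal E_n(V_t)+\epsilon_t^2 .
$$

## 4 Proofs

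Section 4.1 is the whole proof of the main theorem. Sections 4.2 and 4.3 concern only the regression bound.

### 4.1 Proof of Theorem 1

Drop the subscripts on $\lambda_t$, $\Lambda_t$ and $\Delta_{t+1}$, and set

$$
e=V^{\rm LSTD}_{t+1}-V^*,\qquad d=V_t-V^{\rm LSTD}_{t+1}.
$$

By (2) we have $Qe\perp S_{t+1}$, so (3) applies to $e$. The space $S_{t+1}$ contains both $d$ and $\phi_{t+1}=Qe+Qd+\Delta$. Orthogonality to $d$ gives

$$
\|d\|_Q^2=\|V_t-V^*\|_Q^2-\|e\|_Q^2. \tag{6}
$$

Orthogonality to $\phi_{t+1}$, followed by Cauchy–Schwarz, (1) and (3), gives

$$
\|Qe\|_\mu^2=-\langle Qe,Qd\rangle_\mu-\langle e,\Delta\rangle_Q
\le\|Qe\|_\mu\Big(\sqrt2\,\|d\|_Q+\frac{\|\Delta\|_Q}{\sqrt\lambda}\Big).
$$

Hence $\lambda\|e\|_Q\le\sqrt\lambda\,\|Qe\|_\mu\le\sqrt{2\Lambda}\,\|d\|_Q+\|\Delta\|_Q$. Squaring and inserting (6), we obtain

$$
\lambda^2\|e\|_Q^2\le4\Lambda\big(\|V_t-V^*\|_Q^2-\|e\|_Q^2\big)+2\|\Delta\|_Q^2 .
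$$

Solve for $\|e\|_Q^2$ and use $4\Lambda\le4\Lambda+\lambda^2\le6\Lambda$ to get

$$
\|e\|_Q^2\le\Big(1-\frac{\lambda^2}{6\Lambda}\Big)\|V_t-V^*\|_Q^2+\frac{\|\Delta\|_Q^2}{2\Lambda}. \tag{7}
$$

By (LE), $\|V_{t+1}-V^*\|_Q^2\le\|e\|_Q^2+\epsilon_t^2$. Taking expectations and applying (RE) proves (4). ∎

### 4.2 Proof of Theorem 2

All suprema are over $\mathcal G$. This class is convex, contains $0$, and is bounded by $2b$. We use the following lemma twice; it is proved in Section 4.3.

**Lemma 1.** *Let $(x_i,\xi_i)$ be i.i.d. with $x_i\sim\mu$, $\mathbb E[\xi_i\mid x_i]=0$ and $|\xi_i|\le K$. For $s>0$, put $Z=\sup_{\|g\|_\mu\le s}\langle\xi,g\rangle_n$. If $\mathbb EZ\le As^2$, then*

$$
\mathbb E\sup_g\big\{\langle\xi,g\rangle_n-\|g\|_\mu^2\big\}
\le\Big(A+\frac{A^2}{4}\Big)s^2+\frac{K^2/4+AKb}{n}.
$$

Put $\hat g=\hat f-\tilde f$ and $a=f^*-\tilde f$. First-order optimality of $\hat f$ over the convex set $\mathcal F$ gives $\|\hat g\|_n^2\le\langle w+a,\hat g\rangle_n$. Since $2\langle a,\hat g\rangle_n\le\|a\|_n^2+\|\hat g\|_n^2$, it follows that $\|\hat g\|_n^2\le2\langle w,\hat g\rangle_n+\|a\|_n^2$. Consequently,

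$$
\|\hat g\|_\mu^2\le T_1+T_2+3\|a\|_n^2, \tag{8}
$$

where

$$
T_1=\sup_g\big\{6\langle w,g\rangle_n-\|g\|_\mu^2\big\},
\qquad
T_2=\sup_g\big\{3(\|g\|_\mu^2-\|g\|_n^2)-\|g\|_\mu^2\big\}.
$$

**Bounding $T_1$.** By (5), Lemma 1 applies with $\xi=6w$, $K=12\|V\|_\infty$, $s=\eta_n$ and $A=3$. It gives

$$
\mathbb ET_1\le6\eta_n^2+\frac{36\,(\|V\|_\infty^2+b\|V\|_\infty)}{n}.
$$

**Bounding $T_2$.** Let $(\bar x_i)$ be an independent copy of the states. Then

$$
\begin{aligned}
\mathbb ET_2
&\overset{(i)}{\le}\mathbb E\sup_g\Big\{\frac3n\sum_i\sigma_i\big(g^2(\bar x_i)-g^2(x_i)\big)-\|g\|_\mu^2\Big\}\\
&\overset{(ii)}{\le}\mathbb E\sup_g\big\{6\langle\sigma,g^2\rangle_n-\|g\|_\mu^2\big\}
\overset{(iii)}{\le}\mathbb E\sup_g\big\{24b\langle\sigma,g\rangle_n-\|g\|_\mu^2\big\}.
\end{aligned}
$$

Step (i) uses Jensen's inequality and the exchangeability of $x_i$ and $\bar x_i$. Step (ii) splits the supremum in two, assigning half of $\|g\|_\mu^2$ to each sample.

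Step (iii) is the usual contraction argument [10, 12], which we recall. For any bounded functional $H$ and any state $x$,

$$
\sup_{g,h}\big\{H(g)+H(h)+g^2(x)-h^2(x)\big\}
\le\sup_{g,h}\big\{H(g)+H(h)+4b\,(g(x)-h(x))\big\}.
$$

This holds because $g^2-h^2\le4b|g-h|$ and the roles of $g$ and $h$ can be swapped. Dividing by two shows that replacing $\sigma_ig^2(x_i)$ by $4b\sigma_ig(x_i)$ cannot decrease the average of the supremum over $\sigma_i$. We make this replacement for each $i$ in turn.

By (5), Lemma 1 now applies with $\xi=24b\sigma$, $K=24b$, $s=\rho_n$ and $A=24$. It gives $\mathbb ET_2\le168\rho_n^2+720b^2/n$.

To finish, take expectations in (8), and use $\mathbb E\|a\|_n^2=\|a\|_\mu^2$ and $\|\hat f-f^*\|_\mu^2\le2\|\hat g\|_\mu^2+2\|a\|_\mu^2$. ∎

### 4.3 Proof of Lemma 1

For $g\in\mathcal G$, the function $sg/(s+\|g\|_\mu)$ lies in $\mathcal G$ and has norm at most $s$. Thus

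$$
\langle\xi,g\rangle_n-\|g\|_\mu^2\le Z+\frac{Z\|g\|_\mu}{s}-\|g\|_\mu^2\le Z+\frac{Z^2}{4s^2}.
$$

Since $0\le\mathbb EZ\le As^2$, it suffices to prove

$$
\operatorname{Var}Z\le\frac{K^2s^2+4Kb\,\mathbb EZ}{n}. \tag{9}
$$

This is a known variance bound (see [2] and [1, Chapter 11]), and we include its derivation. We use the Efron–Stein inequality [1, Theorem 3.1]: if $Z,Z_1,\dots,Z_n$ are square-integrable functions of $n$ independent variables, and $Z_i$ does not depend on the $i$th variable, then $\operatorname{Var}Z\le\sum_i\mathbb E(Z-Z_i)^2$.

By monotone convergence, we may assume that the supremum defining $Z$ is over a finite set containing $0$. Write $Y_i(g)=\xi_ig(x_i)/n$, so that $|Y_i(g)|\le M:=2Kb/n$. Let $g_0$ attain $Z$. Let $g_i$ attain $Z_i=\max_g\sum_{j\ne i}Y_j(g)$, chosen without reference to the $i$th observation. The differences $D_i=Z-Z_i$ satisfy $Y_i(g_i)\le D_i\le Y_i(g_0)$. Therefore

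$$
\sum_iD_i\le Z
\qquad\text{and}\qquad
D_i^2-Y_i(g_i)^2\le2M\big(D_i-Y_i(g_i)\big).
$$

By independence, $\mathbb EY_i(g_i)=0$ and $\mathbb EY_i(g_i)^2\le K^2s^2/n^2$. Summing over $i$ gives $\sum_i\mathbb ED_i^2\le K^2s^2/n+2M\,\mathbb EZ$, which proves (9). ∎

## 5 Discussion

The general KBB bound follows from testing the LSTD equations against two vectors. Inequality (7) holds for every realization of the data, so a high-probability bound on the regression error transfers as directly as a bound in expectation. The only property of $V_t$ used is that it lies in $S_t$, which is why the accuracy of the previous LSTD fit plays no role.

The proof uses $\Lambda_t$ only as an upper bound on $\lambda_t$. Hence (4) remains true with $\lambda_t$ in place of $\Lambda_t$:

$$
\mathbb E_{t+1}\|V_{t+1}-V^*\|_Q^2
\le\Big(1-\frac{\lambda_t}{6}\Big)\|V_t-V^*\|_Q^2+\frac{\delta_t^2}{2\lambda_t}+\epsilon_t^2 .
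$$

The contraction factor is then at most $1-(1-\gamma)/6$, compared with the worst-case factor $1-(1-\gamma)^2/(8(1+\gamma))$ in [15]. The price is a larger coefficient on $\delta_t^2$ than in (4).

Like the original proof, ours needs reversibility, which makes $\langle\cdot,\cdot\rangle_Q$ symmetric. We have not addressed the extension to non-reversible chains proposed in [15].
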